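# An Iterated Root-Unroot Algorithm for Density Estimation via Lipschitz or Monotone Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that converts a Gaussian regression estimator, used only as a subroutine, into a density estimator with essentially the same risk. The data are binned and root transformed, and the regression estimator is applied. Its output is used to correct the root transform, and the cycle is repeated. The regression estimator may be any Lipschitz map, or any monotone map of linear growth. This includes thresholding rules, least squares with an arbitrary nonnegative penalty, and posterior means for compactly supported priors.

Suppose that every bin of positive probability has expected count above a constant, which depends only on $\epsilon$ and on a Lipschitz constant $L$. With $(2+\epsilon)n$ observations and polynomially many calls, the root mean squared Hellinger error for the bin probabilities is at most $1+\epsilon$ times the Gaussian error at sample size $n$, plus $O(1/n)$. This holds at each such distribution, with no smoothness assumption. If the bin probabilities are known beforehand to small relative error, $(1+\epsilon)n$ observations suffice.

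In general the factor 2 cannot be reduced. For algorithms using $O(n)$ observations and subexponentially many calls, the required count per bin is of order $\log L$, and the total mass of very light bins is an unavoidable error term.

**Keywords:** Black-box reduction; Density estimation; Hellinger loss; Monotone operator; Nonparametric regression; Quantile coupling; Root-unroot transform.

**AMS Subject Classification:** Primary 62G07; Secondary 62G08, 62B15.

## 1 Introduction

Gaussian regression has a large supply of estimators with fast algorithms and precise risk bounds, and one would like to use them for density estimation without analyzing each one again. Brown, Cai, Zhang, Zhao and Zhou (2010) proposed the root-unroot algorithm for this purpose. One bins the data, takes square roots of the counts, applies a regression estimator and squares the result. They argued that nearly any good regression estimator should work. They proved it for wavelet block thresholding, over a range of Besov classes, with about $n^{1/4}$ observations per bin. In this paper we prove a general form of their claim for an iterated version of the algorithm.

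The difficulty is that a root transformed count is only approximately normal, and the discrepancies accumulate over the bins. A quantile transform removes the discrepancy, but it depends on the unknown bin probability. Brown et al. (2010) use quantile coupling only as a tool of proof. We make it part of the algorithm by evaluating it at the current estimate. After a suitable randomization the transform depends very weakly on this estimate. The departure from normality is then a small multiple of the current estimation error, and it shrinks together with that error.

Let $\theta$ be the vector of square roots of the bin probabilities. Let $R_n(A,\theta)$ be the quadratic risk of an estimator $A$ in Gaussian regression with mean $\theta$ and the noise level corresponding to $n$ observations. Suppose that $A$ is $L$-Lipschitz, or that it is monotone with linear growth, in which case we put $L=1$. Suppose also that every bin has probability zero or at least $m/n$, where $m$ is of order $\epsilon^{-2}\log(2L/\epsilon)$. From $(2+\epsilon)n$ observations the algorithm produces $\hat\theta$ with

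$$(E\|\hat\theta-\theta\|^2)^{1/2}\le(1+\epsilon)R_n(A,\theta)^{1/2}+O(1/n).$$

It calls $A$ only $O(\log n)$ times in the Lipschitz case, and polynomially many times in the monotone case. Since the bound holds at each such $\theta$, oracle inequalities and adaptivity properties of $A$ under quadratic loss are inherited. The sample space is arbitrary, and the number of bins may be proportional to $n$. For equicontinuous densities bounded away from zero, and bins whose expected counts tend to infinity however slowly, $(1+o(1))n$ observations suffice. We also prove lower bounds for the bin size, for the effect of light bins, and for the factor 2.

The classical route to such transfers is asymptotic equivalence. The theorems of Nussbaum (1996) and Brown, Carter, Low and Zhang (2004) cover all bounded losses, but on Hölder classes they need smoothness above $1/2$. Equivalence fails for rougher densities (Brown and Zhang, 1998) and for small ones (Ray and Schmidt-Hieber, 2018). Without smoothness, Carter (2002) and Ouimet (2021) approximate a multinomial experiment with $o(\sqrt n)$ cells by a normal one. Our results concern one loss, but they allow order $n$ cells and bound the risk multiplicatively.

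General Hellinger risk bounds are available from Baraud, Birgé and Sart (2017), with no general efficient algorithm. Compton and Li (2026) treat particular classes by minimum distance methods. Lou, Bresler and Pananjady (2024, 2025) construct efficient parameter-free reductions from several location models.

Several ingredients have precedents. Randomized quantile residuals at a fitted value are due to Dunn and Smyth (1996). Oh, Nychka and Lee (2007) iterate a Gaussian smoother on pseudo-data in robust regression. Gaussian denoisers are iterated on Poisson images by Azzari and Foi (2016) and by Rond, Giryes and Elad (2016), and Zhou et al. (2026) learn a Gaussianizing transform jointly with a denoiser. Our inner loop is a standard iteration for the resolvent of a monotone map; see Bruck (1973). To our knowledge, none of these works bounds the resulting risk by the Gaussian risk of a general subroutine.

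Section 2 introduces the root transforms, and Section 3 describes the algorithm. Section 4 contains the upper and lower bounds, and Section 5 gives two examples. Proofs are in Section 6.

## 2 Root transforms

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $0<s\le1$ and put $\sigma^2=1+s^2$. Let $Q$ be a Poisson count whose mean is indexed by $\mu\ge0$, and let $V$ be a root of $Q$, possibly randomized. Put $W=V+sZ$, where $Z$ is an independent standard normal variable. Write $F_\mu$ for the distribution function of $W$, and set

$$\tau_\mu(w)=\mu+\sigma\Phi^{-1}(F_\mu(w)).\tag{1}$$

At the true value of $\mu$, the variable $\tau_\mu(W)$ is exactly $N(\mu,\sigma^2)$.

We need $\tau_\mu(W)$ to change little when $\mu$ is replaced by an estimate. The estimate is computed from the same counts, so this must hold conditionally on every value of $Q$, however unlikely. Let $\|\cdot\|_k$ denote the $L^2$ norm given $Q=k$.

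The first choice of $V$ is the *chi root*. Here $Q\sim\text{Poisson}(\mu^2/2)$. Given $Q=k\ge1$, let $V$ be the square root of a $\chi^2_{2k+1}$ variable. Given $Q=0$, let $V\sim N(0,1)$. This is suggested by the classical representation of the noncentral chi-square law as a Poisson mixture.

**Lemma 1** *Let $V$ be the chi root, let $0<\rho\le1/2$, and let $b^2=C_1s^{-4}\log(2/(s\rho))$ with $C_1$ a sufficiently large absolute constant. Define*

$$r_\mu(w)=\tau_\mu(w)\quad(\mu\ge b),\qquad r_\mu(w)=w+\frac\mu b(\tau_b(w)-w)\quad(0\le\mu<b).$$

*Then for all $k\ge0$ and $\mu,\mu'\ge0$,*

$$\|r_\mu(W)-r_{\mu'}(W)\|_k\le\rho|\mu-\mu'|.\tag{2}$$

*Moreover, at the true value of $\mu$,*

$$E(r_\mu(W)-\tau_\mu(W))^2\le9\mu^2I(\mu<b).\tag{3}$$

The second choice is the *mean-matching root* of Brown et al. (2010), truncated near a preliminary value $\mu_0$. Here $Q\sim\text{Poisson}(\mu^2/4)$, and $V$ is the point of $[(1-2\eta)\mu_0,(1+2\eta)\mu_0]$ nearest to $2\sqrt{Q+1/4}$. It needs half as many counts for the same $\mu$.

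**Lemma 2** *For every $0<s\le1$ and $\rho>0$ there are $\eta\in(0,1/4]$ and $b<\infty$ with the following property. If $V$ is the truncated mean-matching root and $\mu_0\ge b$, then (2) holds with $r_\mu=\tau_\mu$, for all $k$ and all $\mu,\mu'\in[(1-\eta)\mu_0,(1+\eta)\mu_0]$.*

## 3 Density estimation through repeated regression

Let $X_1,\ldots,X_N$ be independent with law $P$, and let $I_1,\ldots,I_T$ partition the sample space. Put $p_i=P(I_i)$ and $\theta_i=\sqrt{p_i}$. The Euclidean distance $\|\hat\theta-\theta\|$ is then the Hellinger distance between $(\hat\theta_i^2)$ and $(p_i)$. A regression estimator is a Borel map $A:\mathbb R^T\to\mathbb R^T$. Its risk at sample size $n$ is

$$R_n(A,g)=E\Big\|A\Big(g+\frac{Z}{2\sqrt n}\Big)-g\Big\|^2,\qquad Z\sim N(0,I_T).$$

### 3.1 The regression estimators

For $L,B\ge1$, let $\mathcal A(L,B)$ consist of the estimators such that, for all $x$ and $y$,

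$$\langle A(x)-A(y),x-y\rangle\ge-L\|x-y\|^2,\qquad\|A(x)\|\le B(1+\|x\|).\tag{4}$$

The constant $B$ will affect only the running time. The first condition holds for every $L$-Lipschitz map. It also holds for every *monotone* map, meaning one for which the inner product is nonnegative. Monotone maps need not be continuous.

Any measurable minimizer $A(x)$ of $\|x-u\|^2+\text{pen}(u)$ is monotone, as one sees by adding the optimality inequalities at $x$ and $y$. It has linear growth if the penalty is nonnegative and somewhere finite. No convexity is needed, so hard thresholding, complexity penalized model selection and least squares over any closed set are included.

A posterior mean is the gradient of a convex function, and so is monotone. The set of possible $\theta$ is compact, and the Bayes rules for priors on it form an essentially complete class (Wald, 1950). Thus every regression estimator is matched or improved, at all $\theta$ simultaneously, by a member of $\mathcal A(1,1)$.

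### 3.2 The algorithm

Fix $n\ge1$, $\epsilon,\delta\in(0,1]$ and $A\in\mathcal A(L,B)$. Set

$$s^2=\frac\epsilon{10},\quad\rho=\frac{\epsilon^2}{500L},\quad a=\frac\epsilon{20L},\quad\gamma=\frac{\delta^2}{\{12B(2+\sqrt{T/n})\}^2},\quad j_*=\Big\lceil\frac2\gamma\log\frac4\delta\Big\rceil.$$

If $A$ is $L$-Lipschitz, take instead $a=0$, $\gamma=1$ and $j_*=1$. Put $\Lambda=2(1+a)\sigma\sqrt n$. There are two versions.

- The *global version* uses the chi root, with $N=\lceil(2+\epsilon)n\rceil$, $n'=\Lambda^2/2$ and $\mathcal C=\{h\ge0:\|h\|\le1\}$.
- The *local version* takes a preliminary vector $\theta^0$ and uses the mean-matching root with $\mu_0=\Lambda\theta_i^0$ in bin $i$. Here $N=\lceil(1+\epsilon)n\rceil$, $n'=\Lambda^2/4$ and $\mathcal C=\{h:|h_i-\theta_i^0|\le\eta\theta_i^0\text{ for all }i\}$.

The steps are as follows.

1. **Binning:** Draw $N'\sim\text{Poisson}(n')$. Let $Q_i$ count those of the first $\min(N',N)$ observations that fall in $I_i$. Choose any $h\in\mathcal C$.

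2. **Root Transform:** Generate $W_i$ from $Q_i$, with new independent randomization, and put $Y_i=\Lambda^{-1}r_{\Lambda h_i}(W_i)$.

3. **Regression:** Starting from $u_0=0$, compute
$$u_{j+1}=(1-\gamma)u_j+\gamma A\big(Y+a(Y-u_j)\big),\qquad0\le j<j_*.\tag{5}$$
For Lipschitz $A$ this is simply $u_1=A(Y)$.

4. **Iteration:** Replace $h$ by the projection of $u_{j_*}$ on $\mathcal C$. Perform Steps 2–4 a total of $t_*=\lceil\log(8/\delta)\rceil$ times.

5. **Unroot:** Put $\hat\theta=h$ and $\hat p_i=\hat\theta_i^2$. If the bins have volumes $|I_i|$, the density estimate is $\hat f=\hat p_i/|I_i|$ on $I_i$.

Step 2 requires a one-dimensional integral or sum and a normal quantile for each bin. We treat these as exact scalar operations.

**Remark 1** The estimate can be normalized to have total mass one. Let $d=\|\hat\theta-\theta\|$. If $\hat\theta\ne0$, its angle with $\theta$ is at most $\pi/2$ and has sine at most $d$. Since $2(1-\sqrt{1-x})\le x+x^2$ on $[0,1]$, the squared error of $\hat\theta/\|\hat\theta\|$ is at most $d^2(1+\min(1,d^2))$.

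## 4 Theoretical properties

Call a bin *light* if $np_i<m$, and write

$$\ell_m=\sum_ip_iI(np_i<m)$$

for the total mass of the light bins. Bins of probability zero contribute nothing. The constant $C$ in the next two theorems is absolute.

**Theorem 1** *Let $m=b^2/4$, with $b$ from Lemma 1, so that $m\le C\epsilon^{-2}\log(2L/\epsilon)$. For every partition, every $P$ and every $A\in\mathcal A(L,B)$, the global version satisfies, for all $g\in\mathbb R^T$,*

$$(E\|\hat\theta-\theta\|^2)^{1/2}\le(1+\epsilon)R_n(A,g)^{1/2}+\frac{CL}\epsilon\big(\|g-\theta\|+\ell_m^{1/2}\big)+\delta+2e^{-\epsilon^2n/48}.\tag{6}$$

*The number of calls to $A$ is $\lceil\log(8/\delta)\rceil$ if $A$ is $L$-Lipschitz. Otherwise it is at most $CB^2(1+T/n)\delta^{-2}\log^2(8/\delta)$.*

Taking $g=\theta$ and $\delta=1/n$ gives the bound in the introduction. Other choices of $g$ allow for a model that is only approximately correct.

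**Theorem 2** *There are $\eta>0$ and $m<\infty$, depending only on $\epsilon$ and $L$, with the following property. Suppose that $|\theta_i-\theta_i^0|\le\eta\theta_i^0$ and $n(\theta_i^0)^2\ge m$ for all $i$. Then for every $A\in\mathcal A(L,B)$ the local version, which uses $\lceil(1+\epsilon)n\rceil$ observations, satisfies (6) without the term $\ell_m^{1/2}$. The number of calls is as in Theorem 1.*

### 4.1 Lower bounds

A *reduction* is any randomized algorithm that receives the bin counts, evaluates $A$ at adaptively chosen points, and outputs $\hat\theta$. It has no other access to $A$, and its remaining computation is unrestricted.

**Theorem 3** *Fix $K\ge1$, and consider reductions that use $\lfloor Kn\rfloor$ observations. In each case below there is $c>0$ such that the assertion holds for all large even $T$ and every reduction making at most $e^{cT}$ calls.*

*(a) Fix $m\ge1$ and $L\ge e^{C_Km}$, where $C_K$ depends only on $K$. Take $T$ bins and $n=5mT/2$. There are a distribution with $\min_inp_i\ge m$ and an $L$-Lipschitz estimator $A$, with values in the unit ball, such that*

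$$R_n(A,\theta)\le e^{-c\sqrt T},\qquad E\|\hat\theta-\theta\|^2\ge e^{-7Km}/50.$$

*(b) Fix $w\in(0,1]$ and let $\lambda=8^{-4}(4K)^{-3}$. Take $T+1$ bins and $n=5\lambda T/(2w)$. There are a distribution with $\ell_1=w$ and a monotone estimator $A$, bounded by $1+T^{1/4}$, such that*

$$R_n(A,\theta)\le e^{-c\sqrt T},\qquad E\|\hat\theta-\theta\|^2\ge w/60.$$

For fixed $\epsilon$ and large $L$, part (a) and Theorem 1 show that the necessary and sufficient count per bin is of order $\log L$. Part (b) shows that the light mass in (6) cannot be removed, even for monotone estimators.

The factor 2 in the sample size is needed whatever computation is allowed.

**Theorem 4** *Fix $0<K<2$ and $m>0$. There is a sequence of finite models, with $T\to\infty$ and $np_i\ge m$ in every bin, on which least squares has maximal Gaussian risk $o(n^{-1}\log T)$, while every estimator based on $\lfloor Kn\rfloor$ observations has maximal risk at least $cn^{-1}\log T$ for some $c>0$.*

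### 4.2 Plan of the proof of Theorem 1

The proof has three parts. First, in each round we apply (1) at the true parameter to the variables $W_i$ that the algorithm generated. This gives an unobserved vector $Y^*$ that is exactly Gaussian. By Lemma 1, its mean square distance from $Y$ is at most $\rho$ times the current error, apart from the light bins.

Second, a deterministic inequality bounds the error after Step 3 by the error of $A$ on Gaussian data, plus a multiple of $\|Y-Y^*\|$. For discontinuous $A$ this relies on the term $a(Y-u_j)$ in (5). An error in $u_j$ moves the input of $A$ in the opposite direction, and monotonicity prevents the output from reinforcing that error.

Third, these two facts give a contracting recursion for the root risk. No independence between $Y^*$ and the current estimate is used, so the same counts serve in every round.

## 5 Examples

We first return to the estimator of Brown et al. (2010), which is the BlockJS rule of Cai (1999) with block length $\lceil\log n\rceil$. On each block it has the form $x\mapsto(1-c/\|x\|^2)_+x$, so it is 2-Lipschitz. We use their periodized wavelets and Besov balls $B^\alpha_{p,q}(M)$, with $p\ge1$ and wavelet regularity greater than $\alpha$.

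**Corollary 1** *Apply the global version to BlockJS, with $\epsilon=1$, $\delta=1/n$ and $T=2^J$ equal bins of $[0,1]$, where $n/\log n\le T\le f_0n/m$ and $f_0>0$ is fixed. If*

$$\frac{2\alpha^2}{1+2\alpha}>\Big(\frac1p-\frac12\Big)_+,\tag{7}$$

*then, uniformly over densities with $f\ge f_0$ and $\sqrt f\in B^\alpha_{p,q}(M)$,*

$$E\big\|\sqrt{\hat f}-\sqrt f\big\|_2^2\le Cn^{-\frac{2\alpha}{1+2\alpha}}(\log n)^{\frac{(2-p)_+}{p(1+2\alpha)}}.$$

Brown et al. (2010) obtain these rates when $(2\alpha^2-\alpha/3)/(1+2\alpha)>1/p$. For $p\ge2$, condition (7) allows every $\alpha>0$. It also admits discontinuous and unbounded densities.

The second example shows that exact asymptotic risk constants are inherited as upper bounds.

**Corollary 2** *Let $\mathcal F$ be a uniformly equicontinuous class of densities on $[0,1]^d$, bounded below by a positive constant. Take partitions with $n\min_i|I_i|\to\infty$. Let $A_n\in\mathcal A(L,B_n)$, with $L$ fixed and $B_n$ polynomially bounded. There are estimators, using $(1+o(1))n$ observations and polynomially many calls to $A_n$, such that uniformly over $\mathcal F$,*

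$$E\|\hat\theta-\theta\|^2\le(1+o(1))R_n(A_n,\theta)+o(1/n).$$

The numerical constants in the algorithm were chosen to simplify the proofs. We have not tuned them or studied the algorithm by simulation.

## 6 Proofs

Throughout, $\zeta=\Phi^{-1}(F_\mu(w))$. Differentiating (1) gives

$$\partial_\mu\tau_\mu(w)=1+\sigma\,\frac{\partial_\mu F_\mu(w)}{\varphi(\zeta)}.\tag{8}$$

We use the bound $\Phi(-|x|)\le\sqrt{\pi/2}\,\varphi(x)\le2\varphi(x)$. By Minkowski's integral inequality, (2) follows once $\|\partial_\mu r_\mu(W)\|_k\le\rho$ is established.

### 6.1 Proof of Lemma 1

For $k\ge1$ the conditional density of $V$ is $2\varphi(x)x^{2k}/(2k-1)!!$ on $x>0$. Summing against the Poisson weights shows that $V$ has density

$$e^{-\mu^2/2}\varphi(x)\{1+2(\cosh\mu x-1)I(x>0)\}=\varphi(x-\mu)+d_\mu(x),$$

where

$$d_\mu(x)=-\text{sgn}(x)\,e^{-\mu^2/2}\varphi(x)(1-e^{-\mu|x|}).$$

For $\mu\ge1$, both $d_\mu$ and $\mu^{-1}\partial_\mu d_\mu$ integrate to zero and are bounded in absolute value by $e^{-\mu^2/2}\varphi$.

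Put $z=(w-\mu)/\sigma$ and write $F_\mu(w)=\Phi(z)+D$. Convolving with $N(0,s^2)$ and integrating over the smaller tail gives

$$\max(|D|,\mu^{-1}|\partial_\mu D|)\le e^{-\mu^2/2}\Phi(-|w|/\sigma)\le2\omega\varphi(z),\qquad\omega=e^{-\mu(w+\mu s^2/2)/\sigma^2}.\tag{9}$$

Suppose first that $\mu\ge b$ and $y=w+\mu s^2/4\ge0$. Then $\omega\le e^{-y/2}e^{-\mu^2s^2/8}$ and $|z|\le2\mu+y$. Hence, if $C_1$ is large,

$$\omega(\mu+|z|)\le C\mu e^{-\mu^2s^2/8}\le1/20.$$

On $[z-4\omega,z+4\omega]$ the function $\varphi$ is therefore within a factor 2 of $\varphi(z)$, and (9) gives $|\zeta-z|\le4\omega$. Now $\tau_\mu(w)-w=\sigma(\zeta-z)$, and (8) reads

$$\partial_\mu\tau_\mu(w)=1-\frac{\varphi(z)}{\varphi(\zeta)}+\sigma\frac{\partial_\mu D}{\varphi(\zeta)}.$$

It follows that

$$|\tau_\mu(w)-w|+|\partial_\mu\tau_\mu(w)|\le C\omega(\mu+|z|)\le C\mu e^{-\mu^2s^2/8}.\tag{10}$$

Next let $w\le0$ and $\mu\ge0$. The conditional law of $V$ increases stochastically with $k$. Thus $\psi(k)=P(W\le w\mid Q=k)$ decreases from $\psi(0)=\Phi(w/\sigma)\le1/2$. In particular $\zeta\le0$, and

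$$\partial_\mu F_\mu(w)=\mu E\{\psi(Q+1)-\psi(Q)\}\in[-\mu F_\mu(w),0].$$

By (8), $|\partial_\mu\tau_\mu(w)|\le1+2\mu$. Since $\tau_0(w)=w$, we also have $|\tau_\mu(w)-w|\le\mu+\mu^2$.

The same stochastic ordering gives $P(W<-\mu s^2/4\mid Q=k)\le e^{-\mu^2s^4/64}$ for every $k$. Combining this with (10), we obtain for $\mu\ge b$

$$\|\tau_\mu(W)-W\|_k+\|\partial_\mu\tau_\mu(W)\|_k\le C\mu^2e^{-\mu^2s^4/128}\le Cs^{-4}e^{-b^2s^4/256}\le\rho.$$

This bounds $\|\partial_\mu r_\mu(W)\|_k$ by $\rho$ on both sides of $b$, which proves (2).

For (3), let $\mu<b$. Realize $V$ so that it equals $Z_0$ on $\{Q=0\}$, where $Z_0$ is standard normal and independent of the other variables. Then

$$E(V-Z_0)^2=E(2Q+2)I(Q\ge1)\le2\mu^2.$$

So $W$ is within $L^2$ distance $(1+\sqrt2)\mu$ of $\mu+Z_0+sZ\sim N(\mu,\sigma^2)$. The quantile coupling minimizes $L^2$ distance, so the same bound holds for $W-\tau_\mu(W)$. Finally $r_0(W)=W$, and (2) shows that $r_\mu(W)-W$ has norm at most $\mu/2$. Adding the two bounds proves (3). ∎

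### 6.2 Proof of Lemma 2

Put $H=\eta\mu_0$. It suffices to show that $\|\partial_\mu\tau_\mu(W)\|_k\to0$, uniformly in $k$ and in $|\mu-\mu_0|\le H$, along every sequence with $H\to\infty$ and $\eta\to0$.

Let $\lambda=\mu^2/4$. The score for $\mu$ is $S=(Q-\lambda)/\sqrt\lambda$, so

$$\partial_\mu F_\mu(w)=E\,S\,I(W\le w)=-E\,S\,I(W>w).$$

*A crude bound.* Let $G$ be the less probable of these two events, so that $P(G)=\Phi(-|\zeta|)$. For $\lambda\ge1$ we have $Ee^{|S|}\le C$. Jensen's inequality gives

$$E(|S|\mid G)\le\log(C/P(G))\le C(1+\zeta^2).$$

By (8), $|\partial_\mu\tau_\mu(w)|\le C(1+\zeta^2)$. The range of $V$ lies in an interval of length $4H$, so at $w=V+sZ$ we have $|\zeta|\le|Z|+4H/s$. The event $|Z|>sH/2$ therefore contributes $o(1)$ to the norm, uniformly in $k$.

It remains to show that $\partial_\mu\tau_\mu(w)\to0$ along any sequence of points $w$ within $s^2H/2$ of the truncation interval. Write that interval as $[\mu-H_-,\mu+H_+]$, where $H\le H_\pm\le3H$. Then $u=w-\mu$ satisfies $-\sigma^2H_-\le u\le\sigma^2H_+$, and in particular $u=o(\mu)$. We also have

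$$2\sqrt{Q+1/4}=\sqrt{\mu^2+2\mu S+1}.\tag{11}$$

Passing to a subsequence, assume that $u$ converges in $[-\infty,\infty]$.

*A finite limit.* By (11) and the central limit theorem, $(S,V-\mu)$ converges in law to $(Z_0,Z_0)$ with $Z_0$ standard normal. Since $ES^2=1$, it follows that

$$F_\mu(w)=\Phi(u/\sigma)+o(1),\qquad\partial_\mu F_\mu(w)=-\sigma^{-1}\varphi(u/\sigma)+o(1).$$

The claim follows from (8).

*An infinite limit.* Let $u\to+\infty$. The other case is identical with the tails exchanged. Since $u=o(\mu)$, we have $u^{-2}\log Ee^{tuS}\to t^2/2$ for each $t$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the pair $(S,sZ)/u$ satisfies the large deviation principle with speed $u^2$ and rate $x^2/2+y^2/(2s^2)$.

Pass to a further subsequence on which $H_\pm/u$ converge in $(0,\infty]$. By (11), $(V-\mu)/u$, as a function of $x=S/u$, converges locally uniformly to a truncation $\psi(x)$ of $x$. Its lower cutoff is negative and its upper cutoff is at least $\sigma^{-2}$.

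Consider the set $\{\psi(x)+y\ge1\}$, which is the closure of its interior. If $x<0$ on this set, then $y\ge1$ and the rate is at least $1/(2s^2)$. If $x\ge0$, then $x+y\ge1$. Hence the rate has the unique minimizer $(1,s^2)/\sigma^2$, with value $1/(2\sigma^2)$. Consequently

$$\log P(W>w)\sim-\frac{u^2}{2\sigma^2},\qquad E(S\mid W>w)\sim\frac u{\sigma^2}.$$

For the second relation, the conditional law of $S/u$ concentrates at $\sigma^{-2}$. The region $|S|>Cu$ is negligible for large $C$, by Cauchy–Schwarz and the large deviation upper bound.

The first relation gives $\zeta\sim u/\sigma$, and so $\varphi(\zeta)\sim(u/\sigma)P(W>w)$. The second gives $\partial_\mu F_\mu(w)\sim-(u/\sigma^2)P(W>w)$. Thus (8) tends to zero. ∎

### 6.3 A bound for the regression step

**Lemma 3** *Let $A\in\mathcal A(L,B)$, $0<aL\le1/20$ and $0<\gamma B^2\le1/2$. For arbitrary $Y,x\in\mathbb R^T$ put $v=\{(1+a)Y-x\}/a$. The iterates (5) satisfy*

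$$\|u_j-v\|\le e^{-j\gamma/2}\|v\|+\frac{\|A(x)-v\|}{1-2aL}+3B\sqrt\gamma\,(1+\|x\|).$$

*Proof:* Put $e_j=u_j-v$. The argument of $A$ in (5) is $x-ae_j$. Let $b_j=A(x-ae_j)-A(x)$ and $M^2=8B^2(1+\|x\|)^2$. By (4),

$$\langle b_j,e_j\rangle\le aL\|e_j\|^2,\qquad\|b_j\|^2\le M^2+2B^2a^2\|e_j\|^2.$$

Put $q=1-\gamma(1-2aL)$. Since $2\gamma^2B^2a^2\le2\gamma(1-\gamma)aL$, expanding the square gives

$$\|(1-\gamma)e_j+\gamma b_j\|^2\le\{(1-\gamma)^2+4\gamma(1-\gamma)aL\}\|e_j\|^2+\gamma^2M^2\le q^2\|e_j\|^2+\gamma^2M^2.$$

Now $e_{j+1}=(1-\gamma)e_j+\gamma b_j+\gamma(A(x)-v)$, so

$$\|e_{j+1}\|\le(q^2\|e_j\|^2+\gamma^2M^2)^{1/2}+\gamma\|A(x)-v\|.$$

With $c_0=\gamma M/\sqrt{1-q^2}$ we have $\{q^2(y+c_0)^2+\gamma^2M^2\}^{1/2}\le qy+c_0$ for $y\ge0$. By induction,

$$\|e_j\|\le q^j\|v\|+\frac{\gamma\|A(x)-v\|}{1-q}+c_0.$$

The lemma follows because $1-q^2\ge1-q\ge0.9\gamma$. ∎

### 6.4 Proof of Theorems 1 and 2

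In Theorem 2 take $\eta$ and $b$ from Lemma 2 and put $m=b^2/4$. Below, $\ell$ means $\ell_m$ in the global version and $0$ in the local version. In both versions $\mathcal C$ is convex, contains $\theta$ and has diameter at most 2.

*Poissonization.* We have $(1+a)^2\sigma^2\le1+\epsilon/4$. Hence $n'+\epsilon n/2\le\min(N,3n)$, and Bernstein's inequality gives $P(N'>N)\le e^{-\epsilon^2n/24}$. Extend the sample to an infinite sequence and let the algorithm use all $N'$ observations. This changes the root risk by at most $2e^{-\epsilon^2n/48}$. The counts are now independent Poisson variables, with parameters $\mu_i=\Lambda\theta_i$ in the notation of Section 2.

*Coupling.* Let $h^t$ be the estimate after $t$ rounds, and put $E_t=(E\|h^t-\theta\|^2)^{1/2}$. In round $t+1$ define $Y_i^*=\Lambda^{-1}\tau_{\mu_i}(W_i)$. Unconditionally the $W_i$ are independent with distribution functions $F_{\mu_i}$. Therefore

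$$Y^*=\theta+\frac{Z}{2(1+a)\sqrt n},\qquad Z\sim N(0,I_T).$$

Given the counts, the $W_i$ are independent of $h^t$. So (2) applies conditionally, with $\mu'=\Lambda h_i^t$. Also $\mu_i<b$ implies $np_i<m$. By (2) and (3), the difference $\Delta=Y-Y^*$ satisfies

$$(E\|\Delta\|^2)^{1/2}\le\rho E_t+3\sqrt\ell.\tag{12}$$

*One round.* Put $x=g+Z/(2\sqrt n)$. We claim that

$$\|h^{t+1}-\theta\|\le\Big(1+\frac\epsilon9\Big)\|A(x)-g\|+\frac{100L}\epsilon(\|g-\theta\|+\|\Delta\|)+\xi,\tag{13}$$

where $(E\xi^2)^{1/2}\le\delta/2$. Projection on $\mathcal C$ does not increase the distance to $\theta$, so it is enough to bound $\|u_{j_*}-\theta\|$.

In the Lipschitz case $Y-x=\theta-g+\Delta$, and (13) holds with $\xi=0$.

Otherwise apply Lemma 3. Here

$$v-\theta=\frac{\theta-g+(1+a)\Delta}{a},\qquad\frac1{1-2aL}\le1+\frac\epsilon9.$$

Use $\|v\|\le1+\|v-\theta\|$ and $\|x\|\le1+\|g-\theta\|+\|Z\|/(2\sqrt n)$. The triangle inequality then gives

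$$\|u_{j_*}-\theta\|\le\Big(1+\frac\epsilon9\Big)\|A(x)-g\|+4\|v-\theta\|+2\|g-\theta\|+\xi,$$

with $\xi=\delta/4+3B\sqrt\gamma\{2+\|Z\|/(2\sqrt n)\}$. The two middle terms total at most $(5/a)(\|g-\theta\|+\|\Delta\|)$. The choice of $\gamma$ gives the stated bound on $\xi$. This proves (13).

*The recursion.* Take $L^2$ norms in (13) and use (12). Since $100L\rho/\epsilon=\epsilon/5$,

$$E_{t+1}\le\frac\epsilon5E_t+\Big(1+\frac\epsilon9\Big)R_n(A,g)^{1/2}+\frac{100L}\epsilon(\|g-\theta\|+3\sqrt\ell)+\frac\delta2.$$

Finally $(1-\epsilon/5)^{-1}\le1+\epsilon/4$ and $5^{-t_*}E_0\le\delta/4$. Summing the geometric series proves (6). The number of calls is $t_*j_*$. ∎

### 6.5 Proof of Theorem 3

Both parts use the same family of distributions. In (a) put $\lambda=m$ and $w=1$. For $\beta\in\{-1,1\}^T$ with $\sum\beta_i=0$, let

$$\theta_i=\frac{\sqrt\lambda\,(3+\beta_i)}{2\sqrt n},\qquad1\le i\le T.$$

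Thus $np_i\in\{\lambda,4\lambda\}$, and these bins have total mass $w$. In (b) the extra bin has mass $1-w$, and all the regression estimators below return $\sqrt{1-w}$ in that coordinate.

For an input $x$ write $z_i=2\sqrt n\,x_i-3\sqrt\lambda$, $1\le i\le T$. In the Gaussian model $z\sim N(\sqrt\lambda\beta,I_T)$.

*An auxiliary model.* Let the $\beta_i$ be independent fair signs. Given $\beta$, let the counts be independent Poisson variables with means $Kn\theta_i^2$. Conditioning on $\sum\beta_i=0$ and on a total count of $\lfloor Kn\rfloor$ gives the actual sampling model, with a uniform prior on balanced $\beta$. The conditioning event has probability at least a constant times $1/T$. Events that are exponentially rare in the auxiliary model therefore remain so in the actual one. When the total count differs from $\lfloor Kn\rfloor$, let the reduction make no calls and output zero.

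Given the counts, the signs are independent in the auxiliary model. The odds of $\beta_i=1$ are $4^{Q_i}\omega$, where $\omega=e^{-3K\lambda}$.

We shall construct estimators $A_\beta$ that agree with a fixed estimator $A_0$ outside sets $U_\beta$. These sets will have the following property, for some $c'>0$: outside an exponentially rare set of counts,

$$\sup_xP(x\in U_\beta\mid Q)\le e^{-c'T}.\tag{14}$$

Run the reduction with $A_0$. Its queries depend only on the counts and its own randomization. If $c<c'$, then with probability exponentially close to one no query lies in $U_\beta$. In that case the run with $A_\beta$ has the same output.

Round each coordinate of the output of the run with $A_0$ to the nearer of the two possible values of $\theta_i$. Each bin is empty with probability at least $e^{-4K\lambda}$. Given the counts and the randomization, the rounded values in empty bins are wrong independently, each with probability at least $\omega/2$. By Hoeffding's inequality at least $e^{-7K\lambda}T/4$ values are wrong, outside an exponentially rare event.

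Each wrong value contributes at least $\lambda/(4n)=w/(10T)$ to the loss. The Bayes risk in the actual model is thus at least $we^{-7K\lambda}/50$ for large $T$. This gives both lower bounds for some balanced $\beta$. It remains to construct $A_\beta$.

*Part (a).* Let $\chi(z)=\min\{1,(-2K\sqrt\lambda-z)_+\}$, $\psi(-1)=\omega$ and $\psi(1)=-1$. Put

$$S_\beta(x)=\frac1T\sum_i\psi(\beta_i)\chi(z_i),\qquad t=\frac\omega{12}\Phi(-2K\sqrt\lambda-1).$$

Define $A_0=0$ and

$$A_\beta(x)=\theta\min\{1,(S_\beta(x)/t-1)_+\},\qquad U_\beta=\{S_\beta>t\}.$$

The Lipschitz constant of $A_\beta$ is at most $2\sqrt{n/T}/t=\sqrt{10m}/t\le e^{C_Km}$.

The posterior odds are at least $\omega$, so $E(\psi(\beta_i)\mid Q)\le0$. Hoeffding's inequality gives (14) with $c'=t^2/2$.

In the Gaussian model, the likelihood ratio of $\beta_i=1$ to $\beta_i=-1$ is $e^{2\sqrt\lambda z_i}$. On the support of $\chi$ this is at most $e^{-4K\lambda}\le\omega/2$. For balanced $\beta$ it follows that

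$$ES_\beta\ge\frac\omega4\,E(\chi(z_i)\mid\beta_i=-1)\ge3t.$$

Since $A_\beta=\theta$ when $S_\beta\ge2t$, we obtain $R_n(A_\beta,\theta)\le e^{-Tt^2/2}$.

*Part (b).* Let $G(z)=\frac14\lambda T^{3/4}\|z\|_4$, where $\|\cdot\|_4$ now denotes the $\ell_4$ norm, and set $\nabla G(0)=0$. Define

$$A_0(x)=\frac{3\sqrt\lambda\,\mathbf 1+\nabla G(z)}{2\sqrt n},\qquad U_\beta=\{\sqrt\lambda\langle\beta,z\rangle>G(z)\}.$$

Let $A_\beta=\theta$ on $U_\beta$, and $A_\beta=A_0$ elsewhere. Up to translation and positive scaling, $A_\beta$ is a subgradient of the convex function $\max\{\sqrt\lambda\langle\beta,z\rangle,G(z)\}$. Hence it is monotone. It is bounded by $1+T^{1/4}$, because $\|\nabla G\|\le\lambda T^{3/4}/4$.

In the Gaussian model, $\sqrt\lambda\langle\beta,z\rangle\ge0.9\lambda T$ and $\|z\|_4\le3T^{1/4}$, except with probability $e^{-c''\sqrt T}$. This follows from Gaussian concentration. On this event $A_\beta=\theta$, which gives the bound on $R_n$.

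For (14), let $\bar\beta_i=E(\beta_i\mid Q_i)$. Then $E|\bar\beta_i|$ is the total variation distance between $\text{Poisson}(K\lambda)$ and $\text{Poisson}(4K\lambda)$, which is at most $3K\lambda$. Outside an exponentially rare event, therefore,

$$\|\bar\beta\|_{4/3}\le(4K\lambda T)^{3/4}=\sqrt\lambda\,T^{3/4}/8.$$

By Hölder's inequality, $x\in U_\beta$ then implies

$$\langle\beta-\bar\beta,z\rangle>\sqrt\lambda\,T^{3/4}\|z\|_4/8\ge\sqrt{\lambda T}\,\|z\|/8.$$

By Hoeffding's inequality this has conditional probability at most $e^{-\lambda T/128}$. ∎

### 6.6 Proof of Theorem 4

Choose $\kappa\in(1/2,1/K)$. Put $M=\kappa\log T$ and $n=m+(T-1)M$. Under the $j$th of $T$ hypotheses, bin $j$ has probability $m/n$ and every other bin has probability $M/n$. Distinct hypotheses are at squared distance $2(\sqrt M-\sqrt m)^2/n$.

Gaussian least squares selects the smallest coordinate. Since $2(\sqrt M-\sqrt m)-\sqrt{2\log T}\to\infty$, its error probability tends to zero. Its risk is therefore $o(M/n)$.

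Now take $\lfloor Kn\rfloor$ observations, with $j$ uniform. Bin $j$ is empty with probability tending to $e^{-Km}$. The number of empty bins has mean of order $T^{1-K\kappa}$. Its variance is at most its mean, because the indicators are negatively correlated. So this number tends to infinity in probability.

Given the counts and the event that bin $j$ is empty, $j$ is uniform on the empty bins. Every rule thus misidentifies $j$ with probability at least $e^{-Km}-o(1)$. Rounding an estimator to the nearest hypothesis gives the lower bound. ∎

### 6.7 Proofs of the corollaries

*Proof of Corollary 1:* There are no light bins. Apply (6) with $g_i=\langle\sqrt f,\phi_{J,i}\rangle$, where $\phi$ is the father wavelet. The discrete wavelet transform of $g$ consists of the true coefficients of $\sqrt f$ below level $J$.

For Gaussian noise, Lemmas 5 and 6 of Brown et al. (2010) bound the risk of a block with coefficient vector $\vartheta$ by

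$$C\min(\|\vartheta\|^2,n^{-1}\log n)+Cn^{-2}\log n.$$

Their displays (47)–(49) sum these minima over a Besov ball. That summation needs only $\alpha>(1/p-1/2)_+$, and it bounds $R_n(A,g)$ by the stated rate.

It remains to bound the approximation errors. Let $\tilde I_i$ be an arc of length $C/T$ that contains $I_i$ and the support of $\phi_{J,i}$. Let $c_i$ be the mean of $\sqrt f$ on $\tilde I_i$, and put $\omega_i=\|\sqrt f-c_i\|_{L^2(\tilde I_i)}$. Both $g_i$ and $\theta_i$ are within $\omega_i$ of $c_i/\sqrt T$. Hence, with $\bar f=Tp_i$ on $I_i$,

$$\|g-\theta\|^2+\big\|\sqrt{\bar f}-\sqrt f\big\|_2^2\le8\sum_i\omega_i^2\le C\sup_{|t|\le C/T}\big\|\sqrt f(\cdot+t)-\sqrt f\big\|_2^2.$$

For $0<\nu<\min\{1,\alpha-(1/p-1/2)_+\}$, the embedding $B^\alpha_{p,q}\subset B^\nu_{2,\infty}$ bounds this by $CT^{-2\nu}$. By (7) we may take $\nu>\alpha/(1+2\alpha)$, so these terms are negligible. Since $\|\sqrt{\hat f}-\sqrt{\bar f}\|_2=\|\hat\theta-\theta\|$, the result follows. ∎

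*Proof of Corollary 2:* Fix $\epsilon$, and take $\eta$ and $m$ from Theorem 2. From $\lceil\epsilon n\rceil$ separate observations form a histogram $\tilde f$ on a fixed, sufficiently fine cubic grid. Equicontinuity, the lower bound on $f$ and Hoeffding's inequality give $\sup|f/\tilde f-1|\le\eta$, except with probability $Ce^{-cn}$, uniformly over $\mathcal F$.

On this event $\theta_i^0=(\int_{I_i}\tilde f)^{1/2}$ satisfies the conditions of Theorem 2 for large $n$. Run the local version with $\delta=1/n$. If the condition on the bin sizes fails, output $\theta^0$. The loss is always bounded, so

$$E\|\hat\theta-\theta\|^2\le(1+\epsilon)^3R_n(A_n,\theta)+O(n^{-2}),$$

where the implied constant depends on $\epsilon$, $L$ and $\mathcal F$. Let $\epsilon$ tend to zero sufficiently slowly. ∎
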